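# Model selection with informatively missing covariates: polynomial time below missing rate $s^{-1/2}$, statistical query hardness above

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sign recovery in an $s$-sparse linear model whose $p$ covariates are missing not at random. The covariates are sub-Gaussian and well conditioned, with unknown law. The unknown missingness mechanism may depend on all covariates, but not on the noise, and is dominated by independent erasures of rate $\pi$. Imputation errors can be treated as sparse corruptions only while $\pi\lesssim 1/s$. We give a polynomial-time procedure that works for $\pi\le c/\sqrt s$. With $n_*=n(1-\pi)^s$, it recovers the signs when $n_*\gtrsim s^2\log p$ and the nonzero coefficients exceed a constant times $\sigma\sqrt{\log p/n_*}$. This signal strength is minimax optimal up to a constant. For $\pi\ge C/\sqrt s$ and $p\ge s^4$, we prove a statistical query lower bound of $p^{\Omega(\pi^2s)}$, even without noise, although exhaustive search then needs only $e^{O(\pi s)}s\log p$ observations.

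## 1 Introduction

We observe a response vector
$$y=X\beta^0+\epsilon, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ and the support $S$ of $\beta^0$ has at most $s$ elements. Only an incomplete version $X^{\rm NA}$ of the design is available. Its entries may be missing not at random (MNAR), meaning that missingness can depend on the hidden values. The aim is to recover $\operatorname{sign}(\beta^0)$ without a parametric model for the covariates or the mechanism.

Descloux et al. (2020), building on Chen et al. (2013), impute the missing entries and treat the resulting errors as corruptions of $y$. Only rows with a missing entry in $S$ are corrupted. If entries are missing independently at rate $\pi$, the expected number of remaining rows is
$$n_*:=n(1-\pi)^s. \tag{2}$$
The corrupted rows are thus a majority once $\pi s>\log 2$. Yet an oracle who knew $S$ could still run least squares on the other rows, and would only need $n_*$ to be large. We ask up to which missing rate an efficient procedure can match this oracle.

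**Related literature.** The guarantees of Descloux et al. (2020) concern Thresholded Justice Pursuit in the sparse corruption model. For Gaussian designs with $p/n\to\delta>1$, they require coefficients of order $\sigma\sqrt n$. The use of their Robust Lasso-Zero for MNAR data is supported by experiments. The estimators of Loh and Wainwright (2012) and Datta and Zou (2017) correct the sample moments when data are missing completely at random (MCAR). Zhao et al. (2018) allow nonignorable mechanisms but use only fully observed rows, which need not exist when $p$ is large.

Several recent works allow arbitrary mechanisms in non-sparse regression. Diakonikolas et al. (2025) let an adversary erase a fraction of each of $d$ Gaussian columns. The optimal error does not vanish, and no nontrivial estimation is possible beyond a fraction of order $d^{-1/2}$. The same square-root scale appears here, but as a computational limit in an identifiable model. In the realisable contamination model of Ma et al. (2024), with whole rows missing, Verchand et al. (2026) find computational gaps for means and covariances, but not for regression. With partially missing rows, Caramanis et al. (2026) show that accurate regression requires a sample size exponential in the dimension. Their efficient estimator has error of order the square root of the contaminated fraction. None of these three regression results gives exact variable selection.

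**Contributions.** We assume well-conditioned sub-Gaussian covariates, and a mechanism that does not depend on the noise and is dominated by independent erasures of rate $\pi$.

For $\pi\le c/\sqrt s$ and $n_*\gtrsim s^2\log p$, we construct a polynomial-time estimator that equals the oracle estimator with high probability when $\beta^0_{\min}\gtrsim\sigma\sqrt{\log p/n_*}$ (Theorem 1). The fraction of uncorrupted rows may be as small as $e^{-c\sqrt s}$. The signal condition is minimax optimal up to a constant, and a sample size exponential in $\pi s$ is necessary even without noise (Proposition 3).

For $\pi\ge C/\sqrt s$ and $p\ge s^4$, statistical query algorithms have complexity $p^{\Omega(\pi^2s)}$ over this class (Theorem 5), whereas exhaustive search keeps working (Proposition 4).

**Organization.** Section 2 defines the estimator and states its guarantees. Section 3 gives the statistical and computational limits. Proofs are in the appendices.

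**Notation.** Let $M_{ij}=1$ if $X_{ij}$ is missing and $M_{ij}=0$ otherwise. Row $i$ is *complete on* $A\subset[p]$ if $M_{ij}=0$ for all $j\in A$. The zero-imputed design is $\tilde X$, and $Z=X-\tilde X$. The rows of $X,M,\tilde X,Z$ are $x_i,m_i,\tilde x_i,z_i$, and we drop the index for a generic row. We write $\beta^0_{\min}=\min_{j\in S}|\beta^0_j|$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise norms. Throughout, $1\le s\le p/2$ and $0<\pi\le1/2$. The positive constants $c,C$ may change from line to line.

## 2 The Iterated Complete-Case Lasso

### 2.1 Complete-case analysis in a nutshell

The triples $(x_i,m_i,\epsilon_i)$ are i.i.d., and for some $K\ge1$ and $\sigma\ge0$ we assume:

(i) $\mathbb E\,xx^T\succeq K^{-2}I_p$, and $\mathbb E\exp\{(x^Tv)^2/K^2\}\le2$ for every unit vector $v$;

(ii) $\mathbb E[e^{t\epsilon_i}\mid x_i,m_i]\le e^{\sigma^2t^2/2}$ for every $t\in\mathbb R$;

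(iii) the pair $(x,m)$ can be coupled with a vector $\bar m$ of i.i.d. Bernoulli$(\pi)$ entries, independent of $x$, such that $m\le\bar m$ componentwise.

Assumption (ii) holds for centered sub-Gaussian noise independent of $(x,m)$. This is the classical situation in which complete-case regression is valid (Little, 1992).

Under (iii), entries are first marked at random, and an arbitrary rule that sees the whole row then decides which marked entries to hide. A sufficient condition is
$$\mathbb P(m_j=1\mid x,m_1,\dots,m_{j-1})\le\pi\quad\text{for all }j,$$
as one sees by generating $m_j$ and $\bar m_j$ from the same uniform variable. In particular, (iii) covers every self-masking mechanism whose probabilities are bounded by $\pi$.

Suppose that a set $A$ of variables has been selected. On a row complete on $A$,
$$y_i=\tilde x_i^T\beta^0+z_{i,A^c}^T\beta^0_{A^c}+\epsilon_i. \tag{3}$$
Only the coefficients not yet found contribute to the imputation error. Its systematic part should be of order $\pi\|\beta^0_{A^c}\|_1\le\pi\sqrt s\,\|\beta^0_{A^c}\|_2$. This suggests that refitting on these rows improves $A$ when $\pi\sqrt s$ is small.

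The difficulty is that these rows form a biased sample. Their density relative to the population can range over a factor $(1-\pi)^{-s}$, so they may be badly conditioned and may often miss other variables. We correct this with weights.

### 2.2 Definition of the estimator

Put $\Lambda=400s$, $\kappa=1/(128K^{10})$ and $\eta=\kappa/200$. Fix $\theta\in(0,1/100]$, depending only on $K$, such that
$$4K^2\theta\{5+\log(1/\theta)\}\le\eta^2. \tag{4}$$
For $w\in\mathbb R^n_+$, let $G_w=\sum_iw_i\tilde x_i\tilde x_i^T$. The weights $w^A$ minimize $\|w\|_\infty$ over $w\in\mathbb R_+^n$ and symmetric matrices $E,F$, subject to
$$\begin{gathered}
w_i=0\ \text{ unless row $i$ is complete on }A,\qquad \max_j\sum_iw_iM_{ij}\le\theta/\sqrt s,\\
G_w+E\succeq\kappa I_p,\quad\|E\|_{\max}\le\frac\kappa\Lambda,\qquad G_w+F\preceq\frac1\kappa I_p,\quad\|F\|_{\max}\le\frac1{\kappa\Lambda}.
\end{gathered} \tag{5}$$
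This is a semidefinite program. Ties are broken by a fixed rule that does not use $y$.

> **Algorithm 1** (Iterated Complete-Case Lasso). The inputs are $(y,X^{\rm NA})$, $s$, a threshold $\tau>0$ and a radius $R\ge\tau$.
>
> 1) Set $A=\emptyset$ and $r=R$.
>
> 2) While $r\ge\tau$:
>
>    i) compute $w^A$, and report failure if (5) is infeasible;
>
>    ii) with $\lambda=\eta\max\{\tau,r/\sqrt s\}$, compute
>    $$\hat b\in\arg\min_{b\in\mathbb R^p}\ \frac12\sum_iw^A_i(y_i-\tilde x_i^Tb)^2+\lambda\|b_{A^c}\|_1;$$
>
>    iii) replace $A$ by $\{j:|\hat b_j|>\tau\}$, keeping only the $s$ largest $|\hat b_j|$ if there are more, and replace $r$ by $r/2$.
>
> 3) Return the least squares estimate $\hat\beta$ based on the variables in $A$ and the rows complete on $A$.

The loop solves at most $1+\log_2(R/\tau)$ semidefinite programs and Lasso problems, each of size polynomial in $n$ and $p$. This is the sense in which the procedure runs in polynomial time. It needs upper bounds on $K$ and $|S|$, but it does not use $\pi$, the covariance matrix or the mechanism.

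Reweighting against a semi-random adversary was used by Cheng and Ge (2018) and, for sparse recovery with a fully known design, by Kelner et al. (2023). The matrix constraints in (5) are dual to the sparse eigenvalue relaxation of d'Aspremont et al. (2007). Leaving the selected variables unpenalized follows multi-stage methods such as that of Zhang (2013). Here the selection also determines which rows are used.

### 2.3 Theoretical guarantees

Let $\hat\beta^{\rm or}$ be the least squares estimate based on the variables in $S$ and the rows complete on $S$.

**Theorem 1.** *There are constants $c,C$, depending only on $K$, such that the following holds under (i)–(iii). Suppose that $R\ge\|\beta^0\|_2$ and*
$$\pi\le\frac c{\sqrt s},\qquad n_*\ge Cs^2\log p,\qquad C\sigma\sqrt{\frac{\log p}{n_*}}\le\tau\le\frac{\beta^0_{\min}}2. \tag{6}$$
*Then, with probability at least $1-p^{-2}$, Algorithm 1 ends with $A=S$, so that $\hat\beta=\hat\beta^{\rm or}$, and $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta^0)$.*

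*Proof.* See Appendix A. ∎

No irrepresentable condition is needed. The size of the large coefficients affects only the number of iterations.

Assumption (iii) excludes censoring. It also excludes logistic mechanisms whose probability tends to one in the tails, such as the one simulated by Descloux et al. (2020). At lower missing rates, the same iteration handles these too.

**Proposition 2.** *Assume (i) and (ii) only. Run Algorithm 1 with $w_i^A=1/n$ on the rows complete on $A$ and $w^A_i=0$ elsewhere. The conclusion of Theorem 1 holds if $R\ge\|\beta^0\|_2$ and*
$$\max_j\mathbb P(m_j=1)\le\frac c{s\log(es)},\qquad n\ge Cs\log(es)\log p,\qquad C\sigma\sqrt{\frac{\log p}n}\le\tau\le\frac{\beta^0_{\min}}2,$$
*where $c,C$ depend only on $K$.*

*Proof.* See Appendix B. ∎

## 3 Limits of model selection with missing covariates

### 3.1 Statistical limits and relation to the sparse corruption model

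**Proposition 3.** *Consider models satisfying (i)–(iii) with $K=3$, and any estimator of $\operatorname{sign}(\beta^0)$.*

*(a) Let $p\ge16$ and $\sigma>0$. The estimator errs with probability at least $1/2$ in some model with $\beta^0_{\min}=\frac\sigma4\sqrt{\log p/n_*}$.*

*(b) Let $s\ge5$ and $n\le\frac16(1-\pi/2)^{-s}$. The estimator errs with probability at least $1/3$ in some model with $\sigma=0$ and $\beta^0\in\{0,\pm1\}^p$.*

*Proof.* See Appendix C. ∎

Part (a) matches the signal condition in (6). The exponential cost in (b) is due to informative missingness: under independent MCAR erasures, polynomially many observations suffice for such coefficients (Loh and Wainwright, 2012).

**Remark 1.** In the models used for (b), there is a sparse vector $\beta'$, with support strictly smaller than $S$, such that $y_i=\tilde x_i^T\beta'$ on every incomplete row. The complete rows form an expected fraction at most $e^{-\pi s/2}$ of the sample. For large $\pi s$, the imputed data therefore follow a sparse corruption model with the wrong parameter, whose outliers are exactly the complete cases. A method that solves this sparse corruption problem correctly selects the wrong variables.

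### 3.2 Computational limits

Without computational constraints, no condition on $\pi\sqrt s$ is needed.

**Proposition 4.** *Assume (i)–(iii) and put $n_{**}=n(1-\pi)^{2s}$. There is a constant $C$, depending only on $K$, such that if $\tau>0$ and*
$$n_{**}\ge Cs\log p,\qquad C\sigma\sqrt{s\log p/n_{**}}\le\tau\le\beta^0_{\min}/2,$$
*then a search over all sets of at most $2s$ variables recovers $\operatorname{sign}(\beta^0)$ with probability at least $1-p^{-2}$.*

*Proof.* See Appendix C. ∎

A *statistical query (SQ) algorithm* with tolerance $t$ (Kearns, 1998) adaptively submits functions $\phi$ of one observation $(y_i,x_i^{\rm NA})$, with values in $[-1,1]$. For each, it receives a number within $t$ of $\mathbb E\phi$. It may be randomized, and it must succeed whichever valid answers are given. The number of queries stands for running time, and $t^{-2}$ for sample size.

**Theorem 5.** *There are absolute constants $K_0,c,C$ with the following property. Let $C/\sqrt s\le\pi\le1/2$ and $p\ge s^4$. There is a finite family of models satisfying (i)–(iii) with*
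$$K=K_0,\qquad\sigma=0,\qquad x\in\{\pm1\}^p,\qquad\mathbb E\,xx^T=I_p,\qquad\beta^0\in\{0,1\}^p,$$
*such that any SQ algorithm that makes $Q$ queries of tolerance $t$, and finds $S$ with probability at least $1/2$ in each model, satisfies*
$$Q/t^2\ge p^{\,c\pi^2s}.$$

*Proof.* See Appendix D. ∎

The next statement compares the three results on one class of problems.

**Corollary 6.** *Fix $K\ge K_0$. Let $s\to\infty$, $p\ge\max\{s^4,(1-\pi)^{-s}\}$ and $n=p^3$. Consider all models satisfying (i)–(iii) with $\sigma\le1$ and $s$-sparse $\beta^0\in\{0,\pm1\}^p$. Sign recovery with probability tending to one, uniformly over this class, is achieved*

- *by exhaustive search, for every $\pi\le1/2$;*
- *in time polynomial in $p$, if $\pi\sqrt s\le c$, with $c$ as in Theorem 1;*
- *by no SQ algorithm with $p^{O(1)}$ queries of tolerance $p^{-O(1)}$, if $\pi\sqrt s\to\infty$.*

*Proof.* We have $n_*\ge n_{**}\ge p\ge s^4$. Apply Proposition 4 and Theorem 1 with $\tau=1/2$ and $R=\sqrt s$, and then Theorem 5. ∎

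**Remark 2.** The threshold is located up to constants, and the lower bound is proved for SQ algorithms only. Its covariates are not Gaussian, and its missingness indicators are dependent given $x$, so narrower classes may be easier. We do not claim that the factor $s^2$ in (6) or the exponent $\pi^2s$ is optimal.

## A Proof of Theorem 1

We use the standard concentration, symmetrization and contraction inequalities (Boucheron et al., 2013). We also use that the unit sphere of $\mathbb R^j$ has a $1/2$-net of at most $5^j$ points, over which $\|u\|_2\le2\max_v v^Tu$ (Vershynin, 2018).

For a given $A$, write $W=\operatorname{diag}(w^A)$ and $D=W^{1/2}\tilde X$. Call the weights *admissible at level $N$* if, for every $A$ with $|A|\le s$:

a) $0\le w_i^A\le1/N$, and $w^A_i=0$ unless row $i$ is complete on $A$;

b) $\kappa(\|v\|_2^2-\|v\|_1^2/\Lambda)\le\|Dv\|_2^2\le\kappa^{-1}(\|v\|_2^2+\|v\|_1^2/\Lambda)$ for all $v\in\mathbb R^p$;

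c) $\|W^{1/2}Zv\|_2\le\eta\|v\|_2$ for all $v$ supported on $S$.

Since $4p^{-4}\le p^{-2}$, Theorem 1 follows from the next two lemmas.

**Lemma 1.** *Let the weights be functions of $(X,M)$, and condition on a value of $(X,M)$ for which they are admissible at level $N$. Assume (ii), $R\ge\|\beta^0\|_2$ and $C_1\sigma\sqrt{\log p/N}\le\tau\le\beta^0_{\min}/2$, where $C_1=C_1(K)$ is large enough. Then the conclusion of Theorem 1 holds with conditional probability at least $1-2p^{-4}$.*

**Lemma 2.** *Assume (i), (iii), $\pi\le\theta/(2\sqrt s)$ and $n_*\ge Cs^2\log p$, where $C=C(K)$ is large enough. With probability at least $1-2p^{-4}$, program (5) is feasible for all $|A|\le s$, and its solutions are admissible at level $N=\lceil n_*/2\rceil$.*

*Proof of Lemma 1.*

**Step 1: the noise, uniformly in $A$.** By b), every unit vector $v$ with at most $2s$ nonzero entries satisfies
$$\kappa/2\le\|Dv\|_2^2\le2/\kappa. \tag{7}$$
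For a given $A$, let $d=|A\triangle S|$ and $\xi=W^{1/2}\epsilon$. Let $P$ project onto the orthogonal complement of the columns of $D_A$. Define $\zeta,g\in\mathbb R^p$ by
$$\zeta_A=(D_A^TD_A)^{-1}D_A^T\xi,\qquad\zeta_{A^c}=0,\qquad g=D^TP\xi.$$
For $v$ as in (7), both $v^T\zeta$ and $v^Tg$ have the form $a^T\xi$ with $\|a\|_2^2\le2/\kappa$. By a) and (ii), they are sub-Gaussian with variance factor $2\sigma^2/(\kappa N)$.

There are at most $p^{d+j}$ pairs $(A,J)$ with $|A\triangle S|=d$ and $|J|=j$. Put $\nu=C'\sigma\sqrt{\log p/(\kappa N)}$, with $C'$ a large absolute constant. A union bound over these pairs and over nets shows that, with probability at least $1-p^{-4}$,
$$\max\{\|\zeta_J\|_2,\|g_J\|_2\}\le\nu\sqrt{|J|+d}\qquad\text{for all }|A|\le s,\ |J|\le2s. \tag{8}$$
Choose $C_1$ so that $\nu\le\eta\tau/4$. Then $\nu\le\lambda/4$ at every iteration.

Apply (8) to the $d$ entries of $g$ largest in absolute value, or to singletons if $d=0$. Those $d$ entries have norm at most $\nu\sqrt{2d}$, and the others are bounded by $\sqrt2\nu$. Since $g_A=0$,
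$$g^Th\le\tfrac\lambda2\big(\sqrt d\,\|h\|_2+\|h_{A^c}\|_1\big)\qquad\text{for all }h. \tag{9}$$

**Step 2: one Lasso fit.** Define
$$\Phi(A)^2=\|\beta^0_{A^c}\|_2^2+\tau^2|A\setminus S|,$$
so that $\Phi(A)\ge\tau\sqrt d$. Suppose that $\Phi(A)\le r$ at the start of an iteration. This holds at the first one.

Put $e=W^{1/2}Z\beta^0$. By a), the columns of $W^{1/2}Z$ indexed by $A$ vanish. Using c) and $d\le2s$, we obtain
$$\|e\|_2\le\eta r\le\lambda\sqrt s,\qquad\lambda\sqrt d\le\sqrt2\,\eta r. \tag{10}$$
Let $h=\hat b-\beta^0-\zeta$. We have $W^{1/2}y-D(\beta^0+\zeta)=e+P\xi$. Comparing the objective at $\hat b$ and at $\beta^0+\zeta$ therefore gives
$$\tfrac12\|Dh\|_2^2\le e^TDh+g^Th+\lambda\big(2\|h_{S\setminus A}\|_1-\|h_{A^c}\|_1\big).$$
With (9) and $e^TDh\le\|e\|_2^2+\frac14\|Dh\|_2^2$, this yields
$$\tfrac14\|Dh\|_2^2+\tfrac\lambda2\|h_{A^c}\|_1\le\|e\|_2^2+\tfrac52\lambda\sqrt d\,\|h\|_2. \tag{11}$$
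From (10), (11) and $\|h_A\|_1\le\sqrt s\|h\|_2$, it follows that
$$\|h\|_1\le\sqrt s\,(9\|h\|_2+2\eta r).$$
If $\|h\|_2\ge2\eta r$, then $\|h\|_1^2/\Lambda\le\|h\|_2^2/4$. In that case b), (10) and (11) give $\frac{3\kappa}{16}\|h\|_2^2\le\frac92\eta r\|h\|_2$. In either case,
$$\|h\|_2\le24\eta r/\kappa=0.12\,r. \tag{12}$$

**Step 3: thresholding.** Let $A^+$ be the new set, $J=A^+\triangle S$ and $u=\hat b-\beta^0=h+\zeta$. There are three kinds of indices in $J$.

- If $l\in A^+\setminus S$, then $\tau^2\le u_l^2$.
- If $j\in S\setminus A^+$ and $|\hat b_j|\le\tau$, then $(\beta_j^0)^2\le4u_j^2$.
- If some $j\in S\setminus A^+$ has $|\hat b_j|>\tau$, then $|A^+|=s\ge|S|$. Such indices can thus be matched with distinct $l\in A^+\setminus S$. Since $|\hat b_j|\le|u_l|$, we get $(\beta^0_j)^2\le2u_j^2+2u_l^2$.

Summing gives $\Phi(A^+)\le2\|u_J\|_2$. By (8) and (12),
$$\Phi(A^+)\le0.24\,r+2\nu\big(\sqrt{|J|}+\sqrt d\big)\le0.24\,r+\tfrac\eta2\big(\Phi(A^+)+r\big).$$
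Hence $\Phi(A^+)\le r/2$.

**Step 4: conclusion.** By induction, $\Phi(A)\le r<\tau$ when the loop ends, which forces $A=S$. By a) and (7), the Gram matrix of $X_S$ on the rows complete on $S$ is at least $(N\kappa/2)I$. Each coordinate of $\hat\beta^{\rm or}-\beta^0$ is therefore sub-Gaussian with variance factor $2\sigma^2/(\kappa N)$. With probability at least $1-p^{-4}$, all coordinates are bounded by $\nu<\beta^0_{\min}$, and the signs are correct. ∎

*Proof of Lemma 2.* Steps 1–3 construct a feasible point of (5) with $\|w\|_\infty\le1/N$. The minimizer then satisfies a), and b) follows from the matrix constraints. A feasible point for $A$ is also feasible for its subsets, so we may fix $A$ with $|A|=s$.

**Step 1: a hidden unbiased subsample.** With probability at least $1-e^{-n_*/8}$, at least $N$ rows have $\bar m_A=0$. Condition on their indices and keep the first $N$. They are i.i.d., and we write $\mathbb E_A$ for expectation under their law.

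Under this law, $x$ has its original distribution. It is independent of $\bar m$, whose entries are independent with means at most $\pi$. Since $|z_j|\le\bar m_j|x_j|$,
$$\mathbb E_Az_j^2\le K^2\pi,\qquad|\mathbb E_Az_jz_l|\le K^2\pi^2\quad(j\ne l).$$
For $H\succeq0$, put $[H]=\operatorname{tr}H+\|H\|_1/\Lambda$. We have $\pi\le\theta$ and $\pi^2\Lambda\le100\theta^2\le\theta$. Therefore
$$\mathbb E_A\,z^THz\le K^2\theta[H],\qquad\mathbb E_A\,\tilde x^TH\tilde x\le3K^2[H]. \tag{13}$$

**Step 2: the lower constraint.** Let $\varphi(u)=\min\{u,1\}$ and
$$\mathcal H=\{H\succeq0:\operatorname{tr}H=1,\ \|H\|_1\le\Lambda\}.$$
For $H\in\mathcal H$, Assumption (i) and convexity give $\mathbb E\,x^THx\ge K^{-2}$ and $\mathbb E(x^THx)^2\le2K^4$. The Paley–Zygmund inequality yields
$$\mathbb E\,\varphi(x^THx)\ge\frac1{2K^2}\cdot\frac1{8K^8}=8\kappa. \tag{14}$$
Moreover, $\varphi(x^THx)\le2\varphi(\tilde x^TH\tilde x)+2z^THz$. By (13) and (4),
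$$\mathbb E_A\varphi(\tilde x^TH\tilde x)\ge4\kappa-2K^2\theta\ge3\kappa.$$
Let $\varepsilon_i$ be independent random signs. By symmetrization and contraction,
$$\mathbb E_A\sup_{H\in\mathcal H}\Big\{\mathbb E_A\varphi(\tilde x^TH\tilde x)-\frac1N\sum_{i=1}^N\varphi(\tilde x_i^TH\tilde x_i)\Big\}\le2\Lambda\,\mathbb E_A\Big\|\frac1N\sum_{i=1}^N\varepsilon_i\tilde x_i\tilde x_i^T\Big\|_{\max}.$$
The entries of $\tilde x\tilde x^T$ have sub-exponential norm at most $K^2$. The right side is thus at most $CK^2\Lambda\sqrt{\log p/N}\le\kappa/2$. By the bounded differences inequality, with probability at least $1-e^{-\kappa^2N/2}$,
$$\frac1N\sum_{i=1}^N\varphi(\tilde x_i^TH\tilde x_i)\ge2\kappa\qquad\text{for all }H\in\mathcal H. \tag{15}$$

**Step 3: the upper constraints.** Call $I\subset[N]$ *balanced* if
$$\frac1N\sum_{i\in I}\tilde x_i^TH\tilde x_i\le4K^2[H]\ \text{ for all }H\succeq0,\qquad\max_j\frac1N\sum_{i\in I}M_{ij}\le\frac\theta{\sqrt s}.$$
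By Bernstein's inequality, with probability at least $1/2$, all empirical second moments of $\tilde x$ are within $1/\Lambda$ of their means and all missing frequencies are within $\theta/(2\sqrt s)$ of theirs. By (13), $[N]$ is then balanced.

Let $\Delta$ be the least number of rows whose removal leaves a balanced set. Subsets of balanced sets are balanced, so changing one row changes $\Delta$ by at most one. Since $\mathbb P(\Delta=0)\ge1/2$, the bounded differences inequality gives first $\mathbb E\Delta\le\sqrt N$, and then
$$\mathbb P(\Delta>\kappa N)\le e^{-\kappa^2N/2}.$$

Give weight $1/N$ to each row of a largest balanced set, and weight zero to all others. If (15) holds and $\Delta\le\kappa N$, then $\operatorname{tr}(G_wH)\ge\kappa$ on $\mathcal H$. Consequently, for every $H\succeq0$ of unit trace,
$$\kappa(1-\|H\|_1/\Lambda)\le\operatorname{tr}(G_wH)\le\kappa^{-1}(1+\|H\|_1/\Lambda),$$
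the first inequality being trivial outside $\mathcal H$. By the minimax theorem,
$$\max_{\|E\|_{\max}\le\kappa/\Lambda}\lambda_{\min}(G_w+E)=\min_{H\succeq0,\ \operatorname{tr}H=1}\Big\{\operatorname{tr}(G_wH)+\frac\kappa\Lambda\|H\|_1\Big\}\ge\kappa.$$
The matrix $F$ is obtained in the same way, so $w$ is feasible. Over all $A$, the total failure probability is at most $3p^se^{-cN}\le p^{-4}$.

**Step 4: property c).** We prove c) for all feasible weights with $\|w\|_\infty\le1/N$ at once, now using all $n$ rows.

For a fixed nonempty $T\subset[p]$, a net argument and (i) give
$$\mathbb E\exp\{\|x_T\|_2^2/(4K^2)\}\le2\cdot5^{|T|}\le10^{|T|}.$$
Put $V_i=\|z_{i,S}\|_2^2/(4K^2)$. Conditioning on $\bar m_i$ gives $\mathbb Ee^{V_i}\le(1+9\pi)^s\le e^{9\pi s}$.

Let $a=\theta/\sqrt s$ and $t=11\pi s+\log(1/a)$. Since $ne^{-2\pi s}\le n_*\le2N$,
$$\mathbb E\exp\Big\{\sum_{i=1}^n(V_i-t)_+\Big\}\le(1+ae^{-2\pi s})^n\le e^{2Na}.$$
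Thus $\sum_i(V_i-t)_+\le3Na$ with probability at least $1-e^{-Na}\ge1-p^{-4}$. On this event, for every $j$,
$$\sum_iw_iM_{ij}V_i\le t\sum_iw_iM_{ij}+\frac1N\sum_i(V_i-t)_+\le a(t+3)\le\theta\{5+\log(1/\theta)\}.$$
The last inequality uses $a\pi s\le\theta^2/2$ and $a\le\theta\le1/100$.

For $v$ supported on $S$, the Cauchy–Schwarz inequality gives $(z_i^Tv)^2\le4K^2V_i\sum_jM_{ij}v_j^2$. Multiplying by $w_i$, summing over $i$ and applying (4) proves c). ∎

## B Proof of Proposition 2

By Lemma 1, it suffices to prove admissibility at level $n$ with probability at least $1-2p^{-4}$. Property a) is immediate.

Let $a=\theta/\{s\log(es)\}$ and $t=\log(1/a)$, and assume $\mathbb P(m_j=1)\le a/2$ for all $j$. By (i), $\mathbb E\exp\{(x_j^2/K^2-t)_+\}\le1+2a$. Chernoff bounds show that, with probability at least $1-2pe^{-na/6}$, every column satisfies
$$\sum_iM_{ij}\le na,\qquad\sum_i(X_{ij}^2/K^2-t)_+\le3na.$$
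Then $\|Z_j\|_2^2/n\le K^2a(t+3)\le\eta^2/s$ by (4). Hence
$$\|Zv\|_2^2/n\le\eta^2\|v\|_1^2/s\qquad\text{for all }v, \tag{16}$$
which implies c). Also, at most $sna\le\theta n$ rows are incomplete on any $A$ with $|A|\le s$.

For the lower bound in b), it suffices to consider unit vectors with $\|v\|_1^2\le\Lambda$. Apply symmetrization and contraction to the 2-Lipschitz map $u\mapsto\varphi(u^2)$. The expected uniform deviation of $n^{-1}\sum_i\varphi((x_i^Tv)^2)$ from its mean is at most $CK\sqrt{\Lambda\log p/n}\le\kappa/2$. By (14) and bounded differences, these averages are all at least $7\kappa$ with probability at least $1-e^{-cn}$. With (16),
$$\|Dv\|_2^2\ge\tfrac12(7\kappa-\theta)-400\eta^2\ge\kappa.$$

For the upper bound, nets and Bernstein's inequality give $\|Xv\|_2^2/n\le2K^2\|v\|_2^2$ for all $\Lambda$-sparse $v$, with probability at least $1-e^{-cn}$. Splitting a general $v$ into blocks of $\Lambda$ entries of decreasing magnitude gives
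$$\|Xv\|_2/\sqrt n\le\sqrt2K\big(\|v\|_2+\|v\|_1/\sqrt\Lambda\big).$$
With (16), $\|Dv\|_2^2\le(8K^2+800\eta^2)(\|v\|_2^2+\|v\|_1^2/\Lambda)$, which proves b). The failure probabilities sum to at most $2p^{-4}$ when $C$ is large. ∎

## C Proofs of Propositions 3 and 4

*Proof of Proposition 3(a).* Take $x\sim\mathcal N(0,I_p)$ and independent $\mathcal N(0,\sigma^2)$ noise. Erase each of the first $s-1$ covariates independently with probability $\pi$. Put $b=\frac\sigma4\sqrt{\log p/n_*}$ and, for $B\ge b$, consider
$$\beta^{(j)}=B\mathbf 1_{[s-1]}+b\,\mathbf 1_{\{j\}},\qquad j=s,\dots,p.$$
Given the observed covariates, the response is Gaussian with variance $\sigma^2+B^2\|m\|_1$. The Kullback–Leibler divergence of the sample under $\beta^{(j)}$ from the sample under $B\mathbf 1_{[s-1]}$ is
$$\frac{nb^2}2\,\mathbb E\frac1{\sigma^2+B^2\|m\|_1}\ \xrightarrow[B\to\infty]{}\ \frac{nb^2(1-\pi)^{s-1}}{2\sigma^2}\le\frac{\log p}{16}.$$
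For large $B$, Fano's inequality bounds the average success probability by $(\frac18\log p+\log2)/\log(p/2)\le1/2$. ∎

*Proof of Proposition 3(b).* As in a coupling of Diakonikolas et al. (2025), one randomly placed coordinate absorbs the difference between two models.

Let $\xi$ be uniform on $\{\pm1\}^p$, and let $J$ be independent and uniform on $T=\{2,\dots,s\}$. For $u\in\{\pm1\}$, let $x$ agree with $\xi$ except that $x_J=-u\xi_1$. Take $\beta^0=u\mathbf 1_{\{1\}}+\mathbf 1_T$.

The smallest eigenvalue of $\mathbb E\,xx^T$ is $1-(s-1)^{-1/2}\ge1/2$. Given $J$, the variable $x^Tv$ is a Rademacher sum with variance at most $2\|v\|_2^2$. Hence (i) holds with $K=3$.

The response equals $\sum_{j\in T\setminus\{J\}}\xi_j$. If exactly the entry $J$ were erased, the law of the observation would therefore not depend on $u$. Given $x$, the index $J$ is uniform on $L=\{j\in T:x_j=-ux_1\}$.

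Define the actual mechanism by erasing a uniform element of $\{j\in L:\bar m_j=1\}$, and nothing if this set is empty. It satisfies (iii). It can be coupled to agree with the erasure of $J$ except with probability
$$\mathbb E(1-\pi)^{|L|}=(1-\pi)(1-\pi/2)^{s-2}\le(1-\pi/2)^s.$$
The two laws of the sample are thus within total variation $2n(1-\pi/2)^s\le1/3$. Any estimator errs with probability at least $1/3$ under one of them. Remark 1 holds with $\beta'=\mathbf 1_T$. ∎

*Proof of Proposition 4.* For $|J|\le2s$, let $\hat b^J$ be a least squares estimate based on the variables in $J$ and the rows complete on $J$.

With probability at least $1-e^{-n_{**}/8}$, at least $n_{**}/2$ rows have $\bar m_J=0$. These rows are complete on $J$, and their covariates have the original law. By nets and Bernstein's inequality, the complete-case Gram matrix is then at least $n_{**}I/(4K^2)$, except with probability $2e^{-cn_{**}}$.

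There are at most $(p+1)^{2s}$ sets $J$. By (ii) and a union bound, with probability at least $1-p^{-2}$,
$$\|\hat b^J-\beta^0\|_\infty\le\tau/2\qquad\text{for all }J\supset S\text{ with }|J|\le2s.$$
Search for a set $A$ with $|A|\le s$ such that $\{j:|\hat b_j^J|>\tau\}=A$ for all $J\supset A$ with $|J|\le2s$. The set $S$ qualifies, and any other $A$ fails at $J=A\cup S$. Finally, $\hat b^S$ has the correct signs. ∎

## D Proof of Theorem 5

We construct a mechanism under which any $k\asymp\pi^2s$ observed covariates are jointly independent of the response and have a law that does not depend on $S$. Passing from such a construction to an SQ bound is standard (Blum et al., 1994; Diakonikolas et al., 2022). The obstacle here is that (iii) forces some rows to be complete on $S$, and these satisfy the linear equation exactly. Their contribution must be cancelled exactly by the incomplete rows.

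Replacing $s$ by $\lfloor\sqrt s\rfloor^2\ge s/4$, we may assume $s=q^2$ for an integer $q$. Put
$$\alpha=\pi/100,\qquad k=\lfloor\alpha^2s/200\rfloor.$$
By the choice of $C$, we may assume that $\alpha q$ exceeds any given absolute constant.

Encode a missing entry by $0$. Let $\mu$ be the product law on $\{-1,0,1\}^s$ whose coordinates equal $0$ with probability $\alpha$ and are otherwise uniform signs. For a pattern $o$, let $a(o)$ be its number of zeros and $b(o)=\sum_jo_j$. For $u\in\{\pm1\}$, define
$$\mathcal L_u=\{a=0,\ b=uq\},\qquad\mathcal B=\{\alpha s/2\le a\le2\alpha s,\ |b|\le\alpha s/4\}.$$
The set $\mathcal L_u$ is nonempty because $q^2\pm q$ is even. Let $\mathcal P$ be the space of functions of degree at most $k$, that is, sums of functions that each depend on at most $k$ coordinates.

**Lemma 3.** *Every $f\in\mathcal P$ satisfies $\mathbb E_\mu|f|\mathbf 1_{\mathcal B^c}\le\mathbb E_\mu|f|\mathbf 1_{\mathcal B}$.*

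*Proof.* Consider a product of finite probability spaces in which each factor has all atoms of mass at least $\delta$. By hypercontractivity (O'Donnell, 2014, Theorem 10.21), functions of degree at most $k$ satisfy $\|f\|_{L^4}\le(\sqrt3\,\delta^{-1/4})^k\|f\|_{L^2}$. Hölder's inequality then gives
$$\|f\|_{L^2}\le(3/\sqrt\delta)^k\|f\|_{L^1}. \tag{17}$$

The event $a\notin[\alpha s/2,2\alpha s]$ has probability at most $2e^{-\alpha s/8}$. We bound its contribution by Cauchy–Schwarz and (17) with $\delta=\alpha$.

Next, condition on the positions of the zeros. The event $|b|>\alpha s/4$ then has probability at most $2e^{-\alpha^2s/32}$, and $f$ has degree at most $k$ in the remaining uniform signs. We apply Cauchy–Schwarz and (17) with $\delta=1/2$, and average over the positions.

Together, these bounds give
$$\mathbb E_\mu|f|\mathbf 1_{\mathcal B^c}\le\sqrt2\Big\{(3/\sqrt\alpha)^ke^{-\alpha s/16}+(3\sqrt2)^ke^{-\alpha^2s/64}\Big\}\mathbb E_\mu|f|.$$
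Since $\alpha\log(3/\sqrt\alpha)\le1$ and $\log(3\sqrt2)<3/2$, each term in braces is at most $e^{-\alpha^2s/128}$. The whole factor is at most $1/2$ when $\alpha q$ is large, which proves the lemma. ∎

**Lemma 4.** *Let $x$ be uniform on $\mathcal L_u$. There is a mechanism satisfying (iii) whose observed pattern has a density $\rho_u$ with respect to $\mu$ such that*
$$0\le\rho_u\le2,\qquad\mathbb E_\mu[\rho_uf]=\mathbb E_\mu f\quad\text{for all }f\in\mathcal P. \tag{18}$$

*Proof.* Call $\bar m$ *poor* if, for one of the two signs, it marks fewer than $2\alpha s$ entries of $x$ having that sign. Each sign occurs at least $s/4$ times, so each count is binomial with mean at least $25\alpha s$. The probability $\omega$ of being poor is the same for all $x\in\mathcal L_u$, and Chernoff's bound gives $\omega\le2e^{-10\alpha s}$.

By Stirling's formula,
$$\mu(\mathcal L_u)=(1-\alpha)^s2^{-s}\binom s{(s+q)/2}\ge\frac cq\,e^{-2\alpha s}.$$
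Since $\alpha s=(\alpha q)q$ and $\alpha q$ is large, $\gamma:=\omega/\mu(\mathcal L_u)\le1$.

*The density.* On $\mathcal P$, consider the linear functional
$$\ell(f)=\mathbb E_\mu\big[f(\mathbf 1_{\mathcal B^c}-\gamma\mathbf 1_{\mathcal L_u})\big].$$
As $\mathcal L_u\subset\mathcal B^c$, Lemma 3 gives $|\ell(f)|\le\mathbb E_\mu|f|\mathbf 1_{\mathcal B}$. By the Hahn–Banach theorem, there is a function $\psi:\mathcal B\to[-1,1]$ with $\ell(f)=\mathbb E_\mu[f\psi\mathbf 1_{\mathcal B}]$ for all $f\in\mathcal P$. Averaging over permutations of the coordinates, we may take $\psi$ to be permutation invariant. Then
$$\rho_u=(1+\psi)\mathbf 1_{\mathcal B}+\gamma\mathbf 1_{\mathcal L_u}$$
satisfies (18). Taking $f=1$ shows that $\rho_u\mu$ is a probability law. It has mass $\omega$ on $\mathcal L_u$ and mass $1-\omega$ on $\mathcal B$.

*The mechanism.* If $\bar m$ is poor, erase nothing. Otherwise, independently of $(x,\bar m)$, draw the pair $(a,b)$ from its law under $\rho_u\mu$ conditioned on $\mathcal B$. Put
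$$e_\pm=\tfrac12\{a\pm(uq-b)\}.$$
These are integers, because $a+b\equiv s\equiv q\pmod2$. They lie in $[0,2\alpha s]$, because $|uq-b|\le q+\alpha s/4\le a$. Erase $e_+$ marked entries equal to $+1$ and $e_-$ marked entries equal to $-1$, chosen uniformly.

Only marked entries are erased, so (iii) holds. The resulting pattern has $a$ zeros and sum $b$. Overall, the observed pattern is exchangeable, and its pair $(a,b)$ has the same law as under $\rho_u\mu$. Since $(a,b)$ determines a pattern up to permutation, the two laws coincide. ∎

*Proof of Theorem 5.*

**The models.** For $|S|=s$, draw a uniform sign $U$. Take $x_S$ uniform on $\mathcal L_U$, and mask it as in Lemma 4. The other covariates are independent uniform signs, erased independently with probability $\alpha$. Set $\beta^0=\mathbf 1_S$ and $\sigma=0$, so that the response is $Uq$. Assumptions (ii) and (iii) hold.

Exchangeability and $(\sum_{j\in S}x_j)^2=s$ give $\mathbb E\,xx^T=I_p$.

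To check the tail condition in (i), generate $x_S$ as follows. Give the value $U$ to a uniform $q$-subset $I$ of $S$. Pair the other coordinates of $S$ uniformly, and give each pair opposite signs in a random order. Let $v$ be a unit vector. Conditionally on $U$, $I$ and the pairing, $x^Tv-U\sum_{j\in I}v_j$ is a Rademacher sum of variance at most $2$.

For the remaining term, note that $\mathbb P(T\subset I)\le q^{-|T|}$ for every $T\subset S$. Expanding the product and applying Hoeffding's lemma gives, for $\lambda\ge0$,
$$\mathbb E\,e^{\lambda\sum_{j\in I}|v_j|}\le\prod_{j\in S}\Big(1+\frac{e^{\lambda|v_j|}-1}q\Big)\le e^{\lambda\|v_S\|_1/q+\lambda^2/8}\le e^{\lambda+\lambda^2/8}.$$
Both terms are therefore sub-Gaussian, and (i) holds with an absolute constant $K_0$.

**Orthogonality.** Under a reference law $P_0$, let all $p$ observed entries be independent with the one-coordinate law of $\mu$, and let the response be $Uq$ for an independent uniform sign $U$. The observed law $P_S$ of model $S$ has density $1+g_S$ with respect to $P_0$, where
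$$g_S=\rho_U(o_S)-1,\qquad|g_S|\le1.$$
Suppose $|S\cap S'|\le k$. Under $P_0$, conditionally on $U$ and $o_{S\cap S'}$, the variables $g_S$ and $g_{S'}$ are independent. By (18), both have conditional mean zero. Hence $\mathbb E_0[g_Sg_{S'}]=0$.

**Packing.** A uniform $s$-subset of $[p]$ meets a fixed one in more than $k$ points with probability at most $(s^2/p)^{k+1}\le p^{-(k+1)/2}$. A maximal family $\mathcal F$ of $s$-sets with pairwise intersections of size at most $k$ therefore satisfies
$$|\mathcal F|\ge p^{(k+1)/2}\ge p^{\alpha^2s/400}.$$

**Counting queries.** For any query $\phi$, Bessel's inequality gives
$$\sum_{S\in\mathcal F}(\mathbb E_S\phi-\mathbb E_0\phi)^2=\sum_{S\in\mathcal F}(\mathbb E_0[\phi g_S])^2\le1.$$
The answer $\mathbb E_0\phi$ is thus valid for all but at most $t^{-2}$ members of $\mathcal F$. Let this answer be given whenever it is valid, and the exact expectation otherwise.

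Fix the random seed of the algorithm, and follow the run in which every answer is $\mathbb E_0\phi$. For all but at most $Q/t^2$ members of $\mathcal F$, this is the actual run. Its output is correct for at most one of them. Averaging over the seed and over $S\in\mathcal F$ gives
$$\frac12\le\frac{Q/t^2+1}{|\mathcal F|}.$$
Since $|\mathcal F|\ge16$ when $\alpha q$ is large, we conclude that
$$Q/t^2\ge|\mathcal F|/2-1\ge|\mathcal F|^{1/2}\ge p^{\,c\pi^2s}.\qquad∎$$
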